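# A SHORT PROOF OF THE ERROR BOUNDS FOR PARALLEL GAUSS ITERATION ON TRIDIAGONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Traub's Parallel Gauss iteration for a tridiagonal system of order $m$ with unit diagonal. Let the largest moduli $s$, $t$ on the two off-diagonals be positive, with $s+t<1$. Let the initial estimates for the off-diagonal entries of the upper factor be bounded in modulus by the smaller zero of $tx^2-x+s$. Traub's main result bounds the errors of the iteration with rates and constants that do not depend on $m$.

We give a shorter proof of all his error bounds, with the same constants. After one rescaling, they follow from the triangle inequality applied to the defining equations. No error equation is derived and no inverse is estimated.

Traub states the bounds as strict inequalities. We recover strictness under his hypotheses, except in degenerate cases where the two sides are equal.

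## TABLE OF CONTENTS

1. Introduction
2. Sequential and Parallel Gauss Algorithms
3. Analysis of the Parallel Gauss Errors
4. Analysis of Two Related Algorithms
5. Comparison of the Proofs

Bibliography

## 1. INTRODUCTION

We are concerned with the accuracy, in exact arithmetic, of the Parallel Gauss iteration for a tridiagonal system $Au=v$. Gaussian elimination computes three sequences, each one entry at a time. Traub [73] replaced the three recurrences by iterations that update all entries at once. For a diagonally dominant matrix and a suitable start, his Theorems 3.4 and 3.5 show that the number of iterations needed can be bounded independently of the order of $A$. These two theorems are the subject of this paper.

Heller, Stevenson and Traub [76] accelerate the iteration, and Heller [77] treats block tridiagonal systems. Chow and Patel [15] use fixed point iterations of a similar kind for incomplete factorizations. We have not examined the proofs in these works. Our comparison is with Traub's proof, which is the simplest proof of his bounds known to us.

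Our simplification has two parts.

1. We use the convergence rates $\alpha$ and $\beta$ as the parameters of the problem. A multiple of $A$ has diagonal $1+\alpha\beta$ and off-diagonal entries bounded by $\alpha$ and $\beta$.

2. We do not solve for the new iterate before estimating it. Wherever its norm or its error occurs on both sides of an estimate, the coefficient is $1+\alpha\beta$ on the left and $\alpha\beta$ on the right. Cancellation then gives the required bound.

Several ingredients are borrowed. The quadratic $tx^2-x+s$ is Traub's, as is the order of the argument: bound the exact quantities, bound one step, and sum a geometric series. Trapping the terms of a continued fraction in a disc is the classical device associated with Worpitzky and Pringsheim (see Beardon [01]). Our scaling comes from the limiting LR decomposition of a matrix with constant diagonals, which Malcolm and Palmer [74] study in the symmetric case. No result from these papers is assumed.

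The algorithms are defined in Section 2. In Section 3, Theorem 3.1 gives the one-step bounds and Theorem 3.2 gives the bounds in terms of the initial errors. Section 4 applies the same estimates to Parallel LR and to a variation that Traub left unanalyzed. The two proofs are compared in the last section.

## 2. SEQUENTIAL AND PARALLEL GAUSS ALGORITHMS

Write
$$A=A_L+I+A_R,$$
where $A_L$ has subdiagonal entries $t_2,\dots,t_m$, $A_R$ has superdiagonal entries $s_1,\dots,s_{m-1}$, and their other entries are zero. The matrices $E$ and $E^{(i)}$ below have the same shape as $A_R$, with entries $e_j$ and $e_j^{(i)}$. Set $t_1=e_0=e_0^{(i)}=0$. Then $A_LE$ is diagonal, with entries $t_je_{j-1}$.

The following are equations (2.11)–(2.13) and (2.18)–(2.20) of Traub [73], with the products moved to the right side.

**Sequential Gauss**

$$E=A_R+A_LEE, \tag{2.1}$$
$$f=v-A_L(f-Ef), \tag{2.2}$$
$$u=f-Eu. \tag{2.3}$$

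The entries of $E$ and $f$ are found in increasing order of $j$, and those of $u$ in decreasing order. Substituting $f=(I+E)u$ in (2.2) and using (2.1) gives $Au=v$.

**Parallel Gauss**

Starting from $E^{(0)}$, $f^{(0)}$, $u^{(0)}$, compute

$$E^{(i)}=A_R+A_LE^{(i-1)}E^{(i)},\qquad i=1,\dots,M, \tag{2.4}$$
$$f^{(i)}=v-A_L\big(f^{(i-1)}-E^{(M)}f^{(i)}\big),\qquad i=1,\dots,N, \tag{2.5}$$
$$u^{(i)}=f^{(N)}-E^{(M)}u^{(i-1)},\qquad i=1,\dots,P. \tag{2.6}$$

The algorithms are well-defined if none of the pivots $1-t_je_{j-1}$, $1-t_je^{(i)}_{j-1}$ vanishes. In components, (2.1) and (2.4) both read

$$y=s_j+t_jxy, \tag{2.7}$$

with $(x,y)=(e_{j-1},e_j)$ or $(x,y)=(e^{(i-1)}_{j-1},e^{(i)}_j)$.

## 3. ANALYSIS OF THE PARALLEL GAUSS ERRORS

We first fix the scaling and then prove the two theorems. The comments at the end of the section put the results in Traub's notation and settle the cases of equality.

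All norms are the maximum norm or the matrix norm it induces. For a matrix with a single non-zero diagonal, this is the largest modulus of an entry. Put
$$s=\|A_R\|,\qquad t=\|A_L\|,$$
and assume throughout, as Traub does, that $st>0$. Denote the errors by
$$\eta_i=\|E^{(i)}-E\|,\qquad \varphi_i=\|f^{(i)}-f\|,\qquad \psi_i=\|u^{(i)}-u\|.$$

If $s+t<1$, then $tx^2-x+s$ is positive at $0$ and negative at $1$, so its zeros satisfy $0<a_-<1<a_+$. Define
$$\alpha=a_-,\qquad \beta=\frac1{a_+},\qquad \kappa=1+\alpha\beta,\qquad U=\frac{\|v\|}{1-s-t}.$$
Thus $0<\alpha,\beta<1$. We have
$$\kappa\,(tx^2-x+s)=(x-\alpha)(\beta x-1),$$
since the two sides have the same zeros and the same coefficient of $x$. The leading coefficients and the values at $0$ and $1$ give

$$\kappa t=\beta,\qquad \kappa s=\alpha,\qquad \kappa\|v\|=(1-\alpha)(1-\beta)U. \tag{3.1}$$

**THEOREM 3.1.** Let
$$s+t<1,\qquad \|E^{(0)}\|\le\alpha .$$
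Then Sequential and Parallel Gauss are well-defined, and

$$\eta_i\le\alpha\beta\,\eta_{i-1},\qquad i=1,\dots,M, \tag{3.2}$$
$$\varphi_i\le\beta\varphi_{i-1}+\beta(1-\alpha)U\eta_M,\qquad i=1,\dots,N, \tag{3.3}$$
$$\psi_i\le\alpha\psi_{i-1}+\varphi_N+U\eta_M,\qquad i=1,\dots,P. \tag{3.4}$$

**PROOF.** If $|x|\le\alpha$, then $|t_jx|\le\alpha\beta/\kappa<1$, so (2.7) determines $y$. Moreover $\kappa|y|\le\alpha+\alpha\beta|y|$, that is, $|y|\le\alpha$. By induction, no pivot vanishes, and $E$ and all the $E^{(i)}$ have norm at most $\alpha$. Taking norms in (2.2) and (2.3),
$$\kappa\|f\|\le(1-\alpha)(1-\beta)U+\beta\|f\|+\alpha\beta\|f\|,\qquad \|u\|\le\|f\|+\alpha\|u\|.$$
Hence $\|f\|\le(1-\alpha)U$ and $\|u\|\le U$.

Now subtract (2.1)–(2.3) from (2.4)–(2.6). Estimate each difference of products by
$$\|X'Y'-XY\|\le\|Y\|\,\|X'-X\|+\alpha\|Y'-Y\|,$$
which holds because the first factor $X'$ is always one of the $E^{(i)}$. This gives

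$$\begin{aligned}
\kappa\eta_i&\le\beta\,(\alpha\eta_{i-1}+\alpha\eta_i),\\
\kappa\varphi_i&\le\beta\,\big(\varphi_{i-1}+(1-\alpha)U\eta_M+\alpha\varphi_i\big),\\
\psi_i&\le\varphi_N+U\eta_M+\alpha\psi_{i-1}.
\end{aligned}\tag{3.5}$$

Since $\kappa=1+\alpha\beta$, these are (3.2)–(3.4). ∎

**THEOREM 3.2.** Let
$$s+t<1,\qquad \|E^{(0)}\|\le\alpha .$$
Then, for $i$ in the same ranges,

$$\eta_i\le(\alpha\beta)^i\eta_0, \tag{3.6}$$
$$\varphi_i\le\beta^i\varphi_0+\frac{\beta(1-\alpha)}{1-\beta}\,U(\alpha\beta)^M\eta_0, \tag{3.7}$$
$$\psi_i\le\alpha^i\psi_0+\frac{\beta^N\varphi_0}{1-\alpha}+\Big(\frac{\beta}{1-\beta}+\frac1{1-\alpha}\Big)U(\alpha\beta)^M\eta_0. \tag{3.8}$$

**PROOF.** If $z_i\le\rho z_{i-1}+c$ with $0<\rho<1$ and $c\ge0$, then $z_i\le\rho^iz_0+c/(1-\rho)$. Apply this to (3.2), (3.3) and (3.4) in turn, using the bounds already found for $\eta_M$ and $\varphi_N$. ∎

**COMMENT (the constants).** The six bounds are those of Traub [73, (3.13)–(3.18)]. His rates $a_-/a_+$, $1/a_+$, $a_-$ are $\alpha\beta$, $\beta$, $\alpha$, and his $\epsilon_{M,N}$ is $\varphi_N+U\eta_M$. His other three constants agree with those in (3.3), (3.7) and (3.8), since $1-ta_-=1/\kappa$ and (3.1) give

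$$\frac{\|v\|}{(a_+-1)(1-ta_-)}=\frac{\beta\,\kappa\|v\|}{1-\beta}=\beta(1-\alpha)U,$$

$$\frac{(a_++a_-)\|v\|}{(a_+-1)^2}=\frac{\beta\,\kappa\|v\|}{(1-\beta)^2}=\frac{\beta(1-\alpha)}{1-\beta}\,U,$$

$$\frac{(a_+^2-a_-^2)\|v\|}{(1-a_+)^2(1-a_-)^2}=\frac{(1-\alpha\beta)\,\kappa\|v\|}{(1-\beta)^2(1-\alpha)^2}=\Big(\frac\beta{1-\beta}+\frac1{1-\alpha}\Big)U.$$

**COMMENT (strict inequality).** Traub assumes $\|E^{(0)}\|<\alpha$ and writes $<$ in all six bounds. This needs a qualification, since for $E^{(0)}=E$ the first would read $0<0$. Under his assumption, our proof gives strict inequality whenever it is true.

Indeed, $|x|<\alpha$ in (2.7) implies $|y|<\alpha$. So $E$ and all the $E^{(i)}$ have norm less than $\alpha$, and consequently $\|u\|<U$ if $U>0$. The last term in each line of (3.5), and the term $U\eta_M$ in the third line, are therefore strict overestimates unless they vanish. We conclude:

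1. Inequalities (3.2) and (3.3) are strict unless both sides are zero.

2. Inequality (3.4) is strict unless $\psi_{i-1}=U\eta_M=0$. In that case $u^{(i)}-u=f^{(N)}-f$, and equality holds.

3. Inequalities (3.6)–(3.8) are strict unless both sides are zero. For if $z_0>0$ the first step is strict, and if $c>0$ a finite geometric sum has been replaced by the infinite one.

## 4. ANALYSIS OF TWO RELATED ALGORITHMS

This section is not needed for the main result.

Parallel LR computes only the factorization, by means of (2.4). Traub [73, Section 4] analyzes it under the weaker condition $4st<1$. The zeros $a_-<a_+$ are then still positive and distinct, and we define $\alpha$, $\beta$, $\kappa$ as before.

**THEOREM 4.1.** Let
$$4st<1,\qquad\|E^{(0)}\|\le\alpha.$$
Then (2.1) and (2.4) are well-defined, $E$ and all the $E^{(i)}$ have norm at most $\alpha$, and (3.2) holds with $\alpha\beta<1$.

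**PROOF.** We have $\alpha\beta=a_-/a_+<1$. The statements about $E$ in the proof of Theorem 3.1 use only $\kappa t=\beta$ and $\kappa s=\alpha$, which remain valid. ∎

Traub also defines a variation in which the three iterations advance together. For $i=1,\dots,M$, it performs (2.4), then (2.5) and (2.6) with $E^{(i)}$, $f^{(i)}$ in place of $E^{(M)}$, $f^{(N)}$.

**THEOREM 4.2.** Let
$$s+t<1,\qquad\|E^{(0)}\|\le\alpha,$$
and put $r_i=\varphi_i+U\eta_i$, $\gamma=\max(\alpha,\beta)$. Then the variation is well-defined, and
$$r_i\le\beta^ir_0,\qquad \psi_i\le\alpha^i\psi_0+i\gamma^ir_0,\qquad i=1,\dots,M.$$

**PROOF.** The proof of Theorem 3.1 applies with $i$ in place of $M$ and $N$. Since $\eta_i\le\alpha\beta\eta_{i-1}\le\eta_{i-1}$,
$$r_i\le\beta\varphi_{i-1}+\beta(1-\alpha)U\eta_{i-1}+\alpha\beta U\eta_{i-1}=\beta r_{i-1}.$$
Hence $\psi_i\le\alpha\psi_{i-1}+\beta^ir_0$, and so $\psi_i\le\alpha^i\psi_0+r_0\sum_{k=1}^i\alpha^{i-k}\beta^k$. Each term of the sum is at most $\gamma^i$. ∎

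## 5. COMPARISON OF THE PROOFS

Table 5.1 lists the work required to reach the six bounds. It omits the parts of Traub's preliminary theorems that are not needed for this purpose, such as his bounds on $\|f^{(i)}\|$ and $\|u^{(i)}\|$.

**Table 5.1. Steps in the Two Proofs**

| Step | Traub [73] | Section 3 |
|---|---|---|
| Preparation | Three preliminary theorems | The relations (3.1) |
| Size of $E$ and $E^{(i)}$ | Two separate inductions | One estimate for (2.7) |
| Pivots and inverses | Reciprocal bounds in his Theorems 3.2–3.4 | Pivots need only be non-zero |
| One-step errors | Three error equations, each derived and then estimated | One product estimate, giving (3.5) |
| Final constants | Rational expressions in $a_\pm$ and $t$, combined by further algebra | Read off from the geometric sums |

Two conclusions may be drawn.

1. The size bounds and the error bounds come from the same cancellation, $\kappa-\alpha\beta=1$. It replaces all the estimates of inverses in the original argument.

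2. The shorter proof loses nothing. It gives the same rates and constants, allows $\|E^{(0)}\|=a_-$, and determines when the original strict inequalities hold.
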